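\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\HB}{\textsf{HB}}
\newcommand{\Agg}{\textsf{AggHB}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}{\operatorname{av}}

\title{\textbf{When Does Aggregated Heavy-Ball Accelerate?}\\
\textbf{Stability and Worst-Case Rates on Smooth Strongly Convex Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Heavy-Ball method accelerates on quadratics, but no constant choice of its parameters accelerates on all smooth strongly convex functions. Aggregated Heavy-Ball (\Agg) averages several momentum vectors and is more stable in practice, yet its general convergence guarantees are no better than those of gradient descent. We analyze \Agg{} on $L$-smooth $\mu$-strongly convex functions with $\kappa=L/\mu\ge4$, for any number $m$ of constant momenta in $[0,1)$ and any constant positive stepsizes whose mean is below the necessary bound $4/L$. The analysis is based on one explicit index. If the index is at least $2$, the method, started with zero momentum, is attracted to a cycle on some function of three variables. If it is at most $1/2$, the worst-case rate equals the rate on the single function $\mu x^2/2$ up to an absolute constant, and we give a formula for it. When the damping is also strong enough, the two rates are exactly equal. No constant here depends on $m$. For large $\kappa$ it follows that two equally weighted heavy balls, one with any fixed momentum and one tuned, need the optimal order $\sqrt\kappa$ of iterations per digit of accuracy. The standard momenta $0,0.9,0.99,\dots$, with the best $m$ and the best common stepsize, need $\sqrt\kappa\log^{3/2}\kappa$ up to constants.
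\end{abstract}

\section{Introduction}

Polyak's Heavy-Ball method (\HB) \cite{polyak} reduces the number of iterations per digit of accuracy on quadratics with condition number $\kappa$ from order $\kappa$ to order $\sqrt\kappa$. Unlike Nesterov's method \cite{nesterov83}, it loses this gain on general smooth strongly convex functions: Goujaud et al.\ \cite{gtd} proved that every tuning that accelerates on quadratics cycles on some function of this class.

Aggregated Heavy-Ball (\Agg) of Lucas et al.\ \cite{lucas} keeps $m$ momentum vectors with different parameters and moves along their average. The idea, called passive damping, is that large momenta supply speed while small ones suppress oscillations. Danilova \cite{danilova} gave the first analysis of \Agg{} for general smooth objectives. In the strongly convex case her bound is never better than order $\kappa$, and it deteriorates as the largest momentum approaches $1$. This leaves open when aggregation removes the obstruction that stops \HB, and how fast the method then is.

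\subsection{Motivational Example}

Take a common stepsize $\gamma$ and tune $\gamma$ and $\beta$ (or $m$) for the class of smooth strongly convex functions. The results of Section~\ref{sec:examples} give the following orders as $\kappa\to\infty$, each with matching upper and lower bounds.
\begin{center}
\begin{tabular}{lc}
\toprule
Momentum parameters & Worst-case iterations per digit\\
\midrule
$[\beta]$, i.e., \HB{} (known from \cite{gtd}) & $\kappa$\\
$[0.9,\beta]$ & $\sqrt\kappa$\\
$[0,\beta,\beta]$ & $\sqrt\kappa$\\
$[0,\beta,\beta,\beta]$ & $\kappa$\\
$[0,0.9,0.99,\dots,1-10^{1-m}]$, recommended in \cite{lucas} & $\sqrt\kappa\log^{3/2}\kappa$\\
\bottomrule
\end{tabular}
\end{center}
On quadratics, each of the first four choices achieves $\sqrt\kappa$ (see fact (F4) in the Appendix). Thus aggregation can change the order of complexity, and an analysis of quadratics alone cannot tell when it does.

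\subsection{Our Contributions}

All results concern smooth strongly convex functions with $\kappa\ge4$, exact gradients, constant momenta in $[0,1)$, and constant positive stepsizes with mean below $4/L$. With a larger mean the method already diverges on a quadratic.

\begin{itemize}
\item[$\diamond$] \textbf{Stability threshold for any number of momenta.} We introduce an explicit index $\Theta$. \Agg{} converges on the whole class if $\Theta<1/(1+\kappa^{-1/2})$, and fails to converge on some function if $\Theta\ge\frac32\cdot\frac{\kappa}{\kappa-1}$ (Theorems~\ref{thm:cycle} and~\ref{thm:main}). The failure occurs from the usual start with zero momentum.

\item[$\diamond$] \textbf{Worst-case rate below the threshold.} If $\Theta\le1/2$, we determine the worst-case rate up to absolute constants. It has the order of the rate on the parabola $\mu x^2/2$, and under an additional damping condition it is exactly that rate (Theorem~\ref{thm:main}). Hence, up to constants independent of $m$, the only obstacles to fast convergence are one parabola and cycles on regular polygons (Corollary~\ref{cor:dichotomy}).

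\item[$\diamond$] \textbf{Global acceleration and its limits.} For $\kappa\ge64$, we show that the best possible order is determined by the \emph{smallest} momentum and is attained by two equally weighted heavy balls (Corollary~\ref{cor:two}). We also find the order of the largest stable stepsize and of the complexity for the recommended momenta (Corollary~\ref{cor:ladder}). For $\kappa\to\infty$ we locate an exact transition between orders $\sqrt\kappa$ and $\kappa$ (Corollary~\ref{cor:transition}). To our knowledge, these are the first accelerated global guarantees for \Agg{} with two or more distinct nonzero momenta.
\end{itemize}

\subsection{Technical Preliminaries}

We minimize $f\in\cF_{\mu,L}$, the class of $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient, where $n$ is arbitrary. The minimizer is $x_*$, and $\kappa=L/\mu\ge4$ throughout. The \emph{worst-case rate} $r$ of a method is defined by
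\[
1-r=\sup_{f\in\cF_{\mu,L},\;x_0}\ \limsup_{k\to\infty}\|x_k-x_*\|^{1/k}.
\]
If some run does not converge, then $r\le0$. For small $r>0$, the number of iterations per digit is of order $1/r$. We write $r_\mu$ for the same quantity on the single function $\mu x^2/2$, so $r\le r_\mu$. Unless stated otherwise, $\lesssim$, $\asymp$ and $\cO(\cdot)$ hide \emph{absolute} constants, independent of $m$, $n$, $\mu$, $L$ and of the parameters of the method.

\subsection{Related Work}

\paragraph{Methods with one momentum vector.} Ghadimi et al.\ \cite{ghadimi} proved non-accelerated global rates for \HB, and Lessard et al.\ \cite{lrp} found a cycle for Polyak's tuning. Goujaud et al.\ \cite{gtd} excluded acceleration for all tunings, using cycles on roots of unity. Recent papers extend this to dimension one \cite{fotopoulos}, identify the best rate of \HB{} as $(8+o(1))/\kappa$ \cite{hernanz}, study the dynamics of \HB{} and of related discretizations \cite{pt1,pt2}, and compute the exact worst-case rate of Nesterov's method \cite{pokutta}. For the methods they treat, such exact results are finer than ours. Our subject is a family with arbitrarily many parameters.

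\paragraph{Methods with several momentum vectors.} Lucas et al.\ \cite{lucas} analyzed quadratics and online problems with bounded gradients. They also observed that Nesterov's method is \Agg{} with momenta $[0,\beta]$ and suitable stepsizes. Quasi-hyperbolic momentum \cite{qhm} and the triple momentum method \cite{tmm} have the same form, so acceleration with one zero and one nonzero momentum is known. For general momenta, Danilova \cite{danilova} proved the contraction factor $1-\mu F/2$, where $F=\frac1m\sum_i\gamma_i/(1-\beta_i)$, under conditions that include $F\le1/(4L)$. Our results allow $F$ of order $\sqrt\kappa/L$. Mixtures of momenta also appear in optimizers for deep learning \cite{ademamix,xu}.

\paragraph{Tools.} Lemma~\ref{lem:multiplier} is a quantitative form of the weighted off-by-one, or Zames--Falb, criterion \cite{zf,lrp,blr,gannot}. Theorem~\ref{thm:cycle} uses the polygons of \cite{gtd} and smooth convex interpolation \cite{thg}. The corresponding limitations of multipliers at rational frequencies are known in control \cite{zch}. These tools test one parameter vector at a time. The main new step is to show, uniformly over all parameter vectors, that the criterion holds at a constant fraction of $r_\mu$ once the polygons are excluded with a margin.

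\section{Analysis of Aggregated Heavy-Ball Method}\label{sec:analysis}

\begin{algorithm}[h]
\caption{Aggregated Heavy-Ball method (\Agg)}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, stepsizes $\gamma_i>0$, momenta $\beta_i\in[0,1)$, and $V_{-1}^{(i)}=0$ for $i=1,\dots,m$
\For{$k=0,1,\dots$}
\State $V_k^{(i)}=\beta_iV_{k-1}^{(i)}+\nabla f(x_k)$ for $i=1,\dots,m$
\State $x_{k+1}=x_k-\frac1m\sum_{i=1}^m\gamma_iV_k^{(i)}$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{danilova}, every momentum vector in Algorithm~\ref{alg} has its own stepsize. Put $a_i=\gamma_i/m$ and $\delta_i=1-\beta_i$. Vectors with equal momenta coincide, so we merge them, add their weights $a_i$, and assume $\delta_1<\dots<\delta_m$. Let
\[
a=\sum_ia_i,\qquad F=\sum_i\frac{a_i}{\delta_i},\qquad F_2=\sum_{i\ge2}\frac{a_i}{\delta_i},\qquad
W(z)=\sum_i\frac{a_i}{z-\beta_i},\qquad G(z)=\frac{zW(z)}{z-1}.
\]
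Write $\hat x(z)=\sum_{k\ge0}x_kz^{-k}$. If the gradients have the form $\lambda x_k+p_k$, the algorithm reads
\begin{equation}\label{eq:transform}
(1+\lambda G)\,\hat x=\frac{z}{z-1}\,x_0-G\hat p .
\end{equation}
In particular, the convergence factor on $\lambda x^2/2$ is the largest modulus of a zero of $1+\lambda G$. Since $G(-1)<-a/4$ and $G(\infty)=0$, the method diverges on $L\|x\|^2/2$ when $aL\ge4$. \emph{From now on we assume $aL<4$}, and hence $\mu a<1$.

For $\sigma\in[0,4]$ define
\[
q_i(\sigma)=\delta_i^2+\beta_i\sigma,\qquad S(\sigma)=\sum_i\frac{a_i}{q_i(\sigma)},\qquad T(\sigma)=\sum_i\frac{a_i\delta_i}{q_i(\sigma)}.
\]
Here $\sigma=|e^{\mathrm i\omega}-1|^2$ encodes a frequency $\omega$, and $1-T/S$ is the averaged momentum that acts on oscillations of this frequency. Our results are stated through two numbers. The \emph{stability index} is
\begin{equation}\label{eq:Theta}
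\Theta=\max_{0<\sigma\le4}\theta(\sigma),\qquad \theta=\frac{L\,(S-2T/\sigma)}{1+\mu LN^2},\qquad N=\sqrt{S^2-ST+T^2/\sigma}.
\end{equation}
The maximum is attained and positive, because $\theta(4)>0$ and $\theta<0$ near $0$. The \emph{rate parameter} is
\begin{equation}\label{eq:R}
R=\min\Big\{\widehat R,\ \delta_2,\ \delta_1+\frac{a_1}{F_2}\Big\},\qquad \widehat R=\max_{0\le\sigma\le4}\frac{\mu T}{1+\mu S},
\end{equation}
with $R=\widehat R$ when $m=1$. It satisfies\footnote{All proofs are given in the Appendix.}
\begin{equation}\label{eq:Rbounds}
\tfrac12\min\{\mu F,\delta_1\}\le R\le\widehat R\le\min\big\{\mu F,\ \delta_m,\ \tfrac12\sqrt{\mu a}\big\}.
\end{equation}

\subsection{Obstacles to Fast Convergence}

A large index produces a limit cycle.

\begin{theorem}\label{thm:cycle}
Suppose that $(1-1/\kappa)\,\theta(\sigma)\ge\min\{3/2,\,1+\sqrt\sigma\}$ for some $\sigma\in(0,4]$. This holds, in particular, if $\Theta\ge2$. Then there are $f\in\cF_{\mu,L}$ on $\R^3$ and a point $x_0$ for which the iterates of Algorithm~\ref{alg} approach a non-constant periodic sequence.
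\end{theorem}

The second obstacle is the flattest parabola in the class.

\begin{lemma}\label{lem:parabola}
We have $0<r_\mu\lesssim R$.
\end{lemma}

\subsection{Global Convergence}

For $z\in\mathbb C$ that is not a pole of $G$, put
\[
\Phi(z)=\re\Big[(1-\bar z)\big(1+LG(z)\big)\big(1+\mu\overline{G(z)}\big)\Big].
\]
We will verify, for some $\varphi\in(0,1]$, the inequality
\begin{equation}\label{eq:freq}
\Phi(z)\ge\varphi\,(1-\re z)\big(1+\mu L|G(z)|^2\big).
\end{equation}

\begin{lemma}\label{lem:multiplier}
Let $\rho\in(0,1)$. Suppose that $1+\mu G$ has no zeros in $|z|\ge\rho$, and that \eqref{eq:freq} holds on $|z|=\rho$ except at poles. Then for all $f\in\cF_{\mu,L}$ and $k\ge0$,
\[
\|x_k-x_*\|\le\frac2\varphi\sqrt{\frac{\kappa}{1-\rho^2}}\;\rho^k\,\|x_0-x_*\|.
\]
\end{lemma}

The index $\Theta$ controls $\Phi$ on the unit circle. To obtain a rate we must move inside the circle by a distance of order $R$. This can be much larger than $\delta_1$, so the circle may cross a pole of $G$. The next two lemmas show that the move is possible. The available reserve is measured by
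\[
J=E_-+\sigma\Big(E'+\mu S^2+\frac1L\Big),\qquad\text{where } E(\sigma)=\frac{\sigma S}2-T,\quad E_-=\max\{-E,0\}.
\]

\begin{lemma}\label{lem:reserve}
For all $\sigma\in(0,4]$ we have $RS\lesssim(1+\mu S)J$ and $\delta_1S\lesssim J$.
\end{lemma}

\begin{lemma}\label{lem:inside}
Suppose that, for some $\nu\in(0,1)$,
\begin{equation}\label{eq:stable}
(1+\kappa^{-1/2})\,\Theta\le1-\nu.
\end{equation}
There is $\tau>0$, depending only on $\nu$, with the following property. Let $z$ be a point that is not a pole of $G$, with $1/2\le|z|<1$, and put $\sigma=|z-1|^2$ and $\eta=1-|z|^2$. Then \eqref{eq:freq} holds with $\varphi=\nu/8$ in each of the cases
\[
\text{\rm(i)}\ \ \mu|G(z)|\ge40,\qquad\qquad\text{\rm(ii)}\ \ \eta\le\tau\sqrt\sigma\ \text{ and }\ \eta S(\sigma)\le\tau J(\sigma).
\]
Moreover, $\eta\le\tau\sqrt\sigma$ alone implies $S(\sigma)\le4|G(z)|$.
\end{lemma}

Together, these lemmas give the main result.

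\begin{theorem}\label{thm:main}
Let $\kappa\ge4$ and $aL<4$, and let \eqref{eq:stable} hold. For example, one may take $\nu=1/4$ whenever $\Theta\le1/2$. There are $c,C>0$, depending only on $\nu$, such that the following holds.
\begin{enumerate}
\item For all $f\in\cF_{\mu,L}$, all $x_0$ and all $k\ge0$,
\begin{equation}\label{eq:main}
\|x_k-x_*\|\le C\sqrt{\kappa/R}\;(1-cR)^k\,\|x_0-x_*\|.
\end{equation}
The rate is tight: $cR\le r\le r_\mu\le CR$.
\item If also $\mu F\le c\delta_1$, then $r=r_\mu=1-z_0$, where $z_0$ is the largest real solution of
\[
\mu\sum_i\frac{a_iz}{z-\beta_i}=1-z.
\]
\end{enumerate}
\end{theorem}

As $\kappa\to\infty$, the thresholds for $\Theta$ in Theorems~\ref{thm:cycle} and~\ref{thm:main} differ by a factor of at most $3/2+o(1)$. The factor tends to $1$ if the maximizer in \eqref{eq:Theta} also tends to $0$. The following consequence does not mention $\Theta$.

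\begin{corollary}\label{cor:dichotomy}
Let $\kappa\ge4$. For every $m$, all $\gamma_i>0$ and all $\beta_i\in[0,1)$, at least one of the following holds.
\begin{enumerate}
\item \Agg{} fails to converge on some function of three variables in $\cF_{\mu/4,\,4L}$.
\item On $\cF_{\mu,L}$, inequality \eqref{eq:main} holds with absolute constants, and $r\asymp r_\mu\asymp R$.
\end{enumerate}
\end{corollary}

When $m=1$, we have $R\asymp\min\{\mu\gamma/(1-\beta),\,1-\beta\}$, and $\max_\sigma(S-2T/\sigma)\sim\gamma/(8(1-\beta))$ as $\beta\to1$. For large $\kappa$ the index therefore reaches $1$ near $\mu F=8/\kappa$, in agreement with the optimal constant for \HB{} found in \cite{hernanz}.

\section{Complexity for Particular Momentum Parameters}\label{sec:examples}

The guarantees of \cite{danilova} are limited by the largest momentum. The true limit is set by the smallest one.

\begin{corollary}\label{cor:two}
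Let $\kappa\ge64$ and $\delta=1-\min_i\beta_i$. For any $m$ and any stepsizes,
\begin{equation}\label{eq:limit}
r\lesssim\min\Big\{\delta,\ \sqrt{\frac\delta\kappa},\ \frac{\delta}{\kappa\,(1-\max_i\beta_i)}\Big\}.
\end{equation}
Conversely, let $\delta\in(0,1]$, $m=2$, $\beta_2=1-\delta$ and $\gamma_1=\gamma_2=\delta/(16L)$. Then for every $\beta_1\in(\beta_2,1)$ we have $\Theta\le1/2$ and $r\gtrsim\min\{\delta,1/\kappa\}$. For $1-\beta_1=\frac12\min\{\delta,\sqrt{\delta/\kappa}\}$ we have $r\asymp R\asymp\min\{\delta,\sqrt{\delta/\kappa}\}$.
\end{corollary}

For example, with $\beta_2=0.9$, inequality \eqref{eq:main} reduces the distance to $x_*$ by a factor $\varepsilon\in(0,1)$ in $\cO(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations. The order $\sqrt\kappa$ is optimal for first-order methods \cite{nesterov18}. Even as $\beta_1\to1$, this method keeps a rate of the order of gradient descent, whereas the rate of \HB{} is at most of order $1-\beta$. This is a precise form of passive damping. For $m=1$, the last term of \eqref{eq:limit} gives the non-acceleration theorem of \cite{gtd} up to a constant. In general it shows that full acceleration requires the numbers $1-\beta_i$ to span a ratio of order at least $\sqrt\kappa$.

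Next we consider the momenta recommended in \cite{lucas}.

\begin{corollary}\label{cor:ladder}
Let $\kappa\ge64$. Take the momenta $1-10^{-j}$, $j=0,\dots,m-1$, and a common stepsize $\gamma$. There are absolute constants $c,C>0$ such that $r\le0$ for $\gamma\ge C/(m^2L)$, while
\[
r\asymp\min\Big\{\frac{\mu\gamma\,10^m}{m},\ 10^{-m}\Big\}\qquad\text{for }\gamma\le\frac{c}{m^2L}.
\]
Consequently,
\[
\sup_\gamma r\asymp\min\Big\{\frac{10^m}{m^3\kappa},\ 10^{-m}\Big\},\qquad\qquad \sup_{\gamma,m}r\asymp\frac1{\sqrt\kappa\,\log^{3/2}\kappa}.
\]
\end{corollary}

For these momenta, \cite{danilova} uses a stepsize of order $m\,100^{-m}/L$ and obtains a rate of order $10^{-m}/\kappa$. The stable stepsize is thus exponentially larger in $m$ than the one previously justified.

Finally, we count how many large momenta a given set of fixed momenta can stabilize.

\begin{corollary}\label{cor:transition}
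Fix $m>p\ge1$ and $b_1,\dots,b_p\in[0,1)$. Take the $m$ momenta $[b_1,\dots,b_p,\beta,\dots,\beta]$ and a common stepsize $\gamma$. For all sufficiently large $\kappa$, with constants depending on $m$ and the $b_i$,
\[
\sup_{\gamma,\beta}r\asymp
\begin{cases}
\kappa^{-1/2},&\text{if } m-p\le\sum_{i=1}^p\frac{2}{1-b_i},\\[2pt]
\kappa^{-1},&\text{otherwise.}
\end{cases}
\]
\end{corollary}

When all $b_i=0$, the method has only one nonzero momentum, and we do not claim this case as new (cf.\ \cite{tmm,pt2}).

\section{Conclusion}

For \Agg{} with any number of momenta on smooth strongly convex functions, we located the stability threshold in terms of one explicit index, up to a factor $3/2+o(1)$ as $\kappa\to\infty$. At any fixed margin below the threshold, we determined the worst-case rate up to constants, and exactly under strong damping. Aggregation gives the global acceleration that \HB{} lacks, and two momenta suffice for the best order. We did not optimize the constants, and the behavior between the two thresholds remains undecided. Merely convex, non-convex and stochastic problems are not covered.

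\appendix

\section{Missing Proofs from Section~\ref{sec:analysis}}

\subsection{Auxiliary Facts}

Throughout, $\ell=L-\mu$.

\medskip\noindent\textbf{(F1)} We have $q_i\ge\delta_i^2$, and $q_i\ge\sigma/4$ because this linear inequality holds at $\sigma=0$ and $\sigma=4$. For $\sigma\ge2$ we have $q_i\ge1$. Also $\delta_1S\le T\le\delta_mS\le S$, so $N\ge S/2$ and $N\ge T/\sqrt\sigma$. If $T\le\sigma S$, then $N\le S$. Since $\delta_i/q_i\le2/\sqrt\sigma$,
\begin{equation}\label{eq:S2}
S_2:=\sum_i\frac{a_i\beta_i\sigma}{q_i^2}=S-\sum_i\frac{a_i\delta_i^2}{q_i^2}\ge S-\frac{2T}{\sqrt\sigma}.
\end{equation}

\noindent\textbf{(F2)} The functions $S$, $T$, $S-T/2=\sum_ia_i(1+\beta_i)/(2q_i)$ and $N^2=(S-T/2)^2+T^2(1/\sigma-1/4)$ are nonincreasing, and $\sigma S$ is nondecreasing. Furthermore,
\[
E'=\sum_i\frac{a_i\delta_i(1+\beta_i)}{2q_i^2}>0,\qquad E\le E(4)=\sum_i\frac{a_i}{1+\beta_i}\le a.
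\]
For $\sigma_0\le\sigma$, the ratio $q_i(\sigma)/q_i(\sigma_0)$ is nonincreasing as a function of $\delta_i$. By Chebyshev's sum inequality, $T/S$ is therefore nondecreasing in $\sigma$.

\medskip\noindent\textbf{(F3)} We have $G(z)=\sum_ia_i/(z+\beta_i/z-1-\beta_i)$. Let $u=e^{\mathrm i\omega}$ with $\omega\in(0,\pi]$, and $\sigma=|u-1|^2$. Then $|u-\beta_i|^2=q_i$, and the $i$-th denominator equals $-(1+\beta_i)\sigma/2+\mathrm i\delta_i\sin\omega$, with squared modulus $\sigma q_i$. Hence
\[
G(u)=-(S-T/2)-\mathrm i\,T\,\frac{\sin\omega}{\sigma},\qquad \sin^2\omega=\sigma(1-\sigma/4),\qquad |G(u)|=N.
\]

\noindent\textbf{(F4)} If $0<\lambda a<1$, all zeros of $1+\lambda G$ satisfy $|z|\le\max\{\sqrt{\beta_1},1-\lambda F\}<1$. Indeed, for non-real $z$ with $|z|^2>\beta_1$, the denominators in (F3) have imaginary parts of one strict sign, so $G(z)\notin\R$. For $z>1$ we have $G>0$, and for $z<0$ we have $|G|\le a$. A zero in $(\beta_1,1)$ satisfies $1-z=\lambda zW(z)\ge\lambda F$.

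\medskip\noindent\textbf{(F5)} Put $t=1-\re z$ and $A=\re[(1-\bar z)G]$. Writing $1+LG=(1+\mu G)+\ell G$ gives
\begin{equation}\label{eq:Phi}
\Phi=t|1+\mu G|^2+\ell\big(A+t\mu|G|^2\big)=t\big(1+2\mu\re G+\mu L|G|^2\big)+\ell A.
\end{equation}
On the unit circle $t=\sigma/2$, and $A=-E$ by (F3).

\medskip\noindent\emph{Proof of \eqref{eq:Rbounds}.} For the lower bound take $\sigma=0$, where $T=F$ and $T/S\ge\delta_1$. The other two terms of \eqref{eq:R} are at least $\delta_1$. The upper bounds follow from $T\le F$, from $T\le\delta_mS$, and from $T^2\le aS$ (Cauchy--Schwarz) together with $1+\mu S\ge2\sqrt{\mu S}$.

\subsection{Proof of Theorem~\ref{thm:cycle}}

\emph{Step 1: choosing a polygon.} Put $\sigma_d=4\sin^2(\pi/d)$ and choose $d\ge2$ with $\sigma_{d+1}<\sigma\le\sigma_d$. Then
\[
\frac{\sigma_d}{\sigma_{d+1}}\le\Big(1+\frac1d\Big)^2\le1+\frac4{d+1}\le1+\sqrt\sigma.
\]
This ratio is also at most $3/2$. For $d\ge5$ this follows from the first inequality, and for $d=2,3,4$ from the values $\sigma_2,\dots,\sigma_5=4,\,3,\,2,\,1.38\ldots$. Since $\theta=2LE/(\sigma(1+\mu LN^2))$, fact (F2) gives $\theta(\sigma_d)\ge\theta(\sigma)\,\sigma/\sigma_d\ge L/\ell$. Let $u=e^{2\pi\mathrm i/d}$. By \eqref{eq:Phi} and $\re G(u)<0$ we obtain $\Phi(u)<0$.

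Define
\[
v=-\frac{1+LG(u)}{\ell\,(1+\mu G(u))}.
\]
Then $\im v=-\im G(u)/|1+\mu G(u)|^2\ge0$, with equality when $d=2$. The inequality $\Phi(u)<0$ says that $\re[(1-\bar u)v]>0$. Together these give $0\le\arg v<\pi/d$. Identifying $\mathbb C$ with $\R^2$, we conclude that
\begin{equation}\label{eq:vertex}
\langle u^k-u^j,\,u^kv\rangle>0\qquad\text{whenever }u^j\ne u^k.
\end{equation}

\emph{Step 2: a planar trajectory.} Let $\xi_k\in\mathbb C$ be produced by Algorithm~\ref{alg} from $\xi_0=0$, with the gradients replaced by $\mu\xi_k+u^k$. By \eqref{eq:transform} and (F4),
\[
\xi_k=-\frac{G(u)}{1+\mu G(u)}\,u^k+o(1),\qquad\text{so}\qquad \xi_k-\frac{u^k}\ell=u^kv+o(1).
\]
Here $G(u)\ne0$. By \eqref{eq:vertex} there is $k_0$ such that $\langle u^k-u^j,\xi_k-u^k/\ell\rangle\ge0$ for all $k\ge k_0$ and all $j$.

\emph{Step 3: a third coordinate absorbs the initial transient.} On $\lambda y^2/2$ the iterates are $y_k=P_k(\lambda)y_0$, where $P_k$ is a polynomial of degree exactly $k$. Avoiding countably many values, choose $\lambda\in(\mu,L)$ with $\lambda a<1$ for which the numbers $P_k(\lambda)$ are distinct and nonzero. They tend to $0$ by (F4). Hence $\inf_{j\ne k}|P_j(\lambda)-P_k(\lambda)|>0$ for each $k$. Put
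\[
x_k=(\xi_k,y_k),\quad p_k=\big(u^k,(\lambda-\mu)y_k\big),\quad v_k=x_k-\frac{p_k}{\ell},\quad \alpha=\frac{(\lambda-\mu)(L-\lambda)}{2\ell},
\]
and let $h_j(w)=\langle p_j,w\rangle-\alpha y_j^2$. Then
\[
h_k(v_k)-h_j(v_k)=\langle u^k-u^j,\ \xi_k-u^k/\ell\rangle+\alpha(y_k-y_j)^2.
\]
This is nonnegative for $k\ge k_0$ and all $j$. For the finitely many $k<k_0$, the first term is bounded uniformly in $j$. So the expression is nonnegative for all $j$ and $k$ once $y_0$ is large enough.

Thus $h=\sup_jh_j$ is a finite convex function with $p_k\in\partial h(v_k)$. Its Moreau envelope $f_0(x)=\min_w\{h(w)+\frac\ell2\|x-w\|^2\}$ is convex and $\ell$-smooth, and $\nabla f_0(v_k+p_k/\ell)=p_k$. Therefore $f=f_0+\frac\mu2\|\cdot\|^2$ belongs to $\cF_{\mu,L}$ and satisfies $\nabla f(x_k)=(\mu\xi_k+u^k,\lambda y_k)$. By induction, \Agg{} on $f$ generates exactly the sequence $x_k$, which approaches a cycle of period $d$. \qed

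\subsection{Proof of Lemma~\ref{lem:parabola}}

Positivity follows from (F4). The number $1-r_\mu$ is the largest modulus of a root of the monic polynomial
\[
P(z)=(z-1)(1+\mu G(z))\prod_i(z-\beta_i)
\]
of degree $m+1$. The values $P(\beta_i)=\mu a_i\beta_i\prod_{j\ne i}(\beta_i-\beta_j)$ alternate in sign, except that $P(\beta_m)=0$ if $\beta_m=0$. So $P$ has a root $y_i\in[\beta_i,\beta_{i-1})$ for each $i\ge2$. In particular, $r_\mu\le\delta_2$ if $m\ge2$.

Let $z_\pm$ be the two remaining roots, and let $\Pi=(z-1)(z-\beta_1)(1+\mu G)$. Then
\begin{equation}\label{eq:logder}
\frac{\Pi'(z)}{\Pi(z)}=\frac1{z-z_+}+\frac1{z-z_-}+\int_I\frac{dy}{(z-y)^2},\qquad I=\bigcup_{i\ge2}[\beta_i,y_i]\subset[0,1-r_\mu].
\end{equation}
The intervals are disjoint, which makes the following estimates independent of $m$.

On the disc $|z-1|\le r_\mu/2$, formula \eqref{eq:logder} gives $|\Pi'/\Pi|\le6/r_\mu$. Since $G>0$ on $(1,\infty)$, on this disc
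\[
|\Pi(z)|\ge e^{-6}\,\Pi(1+r_\mu/2)\ge e^{-6}\,\frac{r_\mu}2\Big(\frac{r_\mu}2+\delta_1\Big)\ge e^{-6}\,\frac{r_\mu}2\,|z-\beta_1|.
\]
Outside the disc, $r_\mu\le2|z-1|$. Hence for every $z\notin\{\beta_1,\dots,\beta_m\}$,
\begin{equation}\label{eq:test}
r_\mu\lesssim|z-1|+|z-1+\mu zW(z)|.
\end{equation}
If $m\ge2$, then $W$ has a zero $1-\zeta\in(\beta_2,\beta_1)$, and $a_1/(\zeta-\delta_1)=\sum_{i\ge2}a_i/(\delta_i-\zeta)\ge F_2$. By \eqref{eq:test}, $r_\mu\lesssim\zeta\le\delta_1+a_1/F_2$.

It remains to show $r_\mu\lesssim\widehat R$. Put $M=S-T/2$, so $S/2\le M\le S$. If $\mu M(0)\le1$, then \eqref{eq:test} at $z=1$ gives $r_\mu\lesssim\mu F=\mu T(0)\le3\widehat R$.

Otherwise, since $\mu M(2)\le\mu a<1$, there is $\sigma\in(0,2)$ with $\mu M(\sigma)=1$. At this point $1\le\mu S\le2$, so $\mu T\le3\widehat R$. The corresponding $u=e^{\mathrm i\omega}$ satisfies $|1+\mu G(u)|\le\mu T/\sqrt\sigma$ by (F3). If $\mu T\ge\sqrt\sigma/56$, then \eqref{eq:test} at $u$ gives $r_\mu\lesssim\sqrt\sigma+\mu T\lesssim\widehat R$.

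If $\mu T<\sqrt\sigma/56$, then $\mu\sigma|M'|\ge\mu S_2/2\ge1/4$ by \eqref{eq:S2}. Differentiating $\re G=-M$ along the circle gives $\mu|G'(u)|\ge2\mu|M'|\sin\omega\ge1/(4\sqrt\sigma)$. For $y\in[0,1]$ we have $|u-y|\ge\max\{1-y,\sqrt\sigma/2\}$, so the integral in \eqref{eq:logder} has modulus at most $4/\sqrt\sigma$. Therefore
\[
\frac1{4\mu T}\le\Big|\frac{\mu G'(u)}{1+\mu G(u)}\Big|=\Big|\frac{\Pi'(u)}{\Pi(u)}-\frac1{u-1}-\frac1{u-\beta_1}\Big|\le\frac2{r_\mu}+\frac7{\sqrt\sigma}\le\frac2{r_\mu}+\frac1{8\mu T}.
\]
Thus $r_\mu\le16\mu T\le48\widehat R$. \qed

\subsection{Proof of Lemma~\ref{lem:multiplier}}

Assume $x_*=0$ and $f(0)=0$. The function $f_0=f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth. Put
\[
p_k=\nabla f_0(x_k),\qquad v_k=x_k-p_k/\ell,\qquad h_k=f_0(x_k)-\|p_k\|^2/(2\ell).
\]
Let the index $-1$ refer to the minimizer, where all three quantities vanish. The inequality
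\[
f_0(x_j)\ge f_0(x_k)+\langle p_k,x_j-x_k\rangle+\|p_j-p_k\|^2/(2\ell)
\]
from \cite[Theorem~2.1.5]{nesterov18} is equivalent to $h_j\ge h_k+\langle p_k,v_j-v_k\rangle$. In particular, $h_j\ge0$. Combining the cases $j=k-1$ and $j=-1$ with weights $\rho^2$ and $1-\rho^2$ gives $\langle p_k,v_k-\rho^2v_{k-1}\rangle\ge h_k-\rho^2h_{k-1}$. Hence, for every $K$,
\begin{equation}\label{eq:iqc}
\sum_{k=0}^K\rho^{-2k}\langle p_k,\ v_k-\rho^2v_{k-1}\rangle\ge0.
\end{equation}

Now replace $p_k$ by $0$ for $k>K$ in the linear recursion with gradients $\mu x_k+p_k$. This does not change $x_0,\dots,x_K$. By \eqref{eq:transform},
\[
\hat x=Ux_0-Gy,\qquad \hat v=Ux_0-\frac{1+LG}{\ell}\,y,\qquad\text{where }\ y=\frac{\hat p}{1+\mu G},\quad U=\frac{z}{(z-1)(1+\mu G)}.
\]
The functions $\hat x,\hat v,y,U$ have no poles in $|z|\ge\rho$. Let $\av$ denote the average over the circle $|z|=\rho$. On this circle $1-\rho^2/z=1-\bar z$ and $|(1-\bar z)U(1+\mu G)|=\rho$. Parseval's identity turns \eqref{eq:iqc} into
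\[
Q:=\av\big(\Phi\|y\|^2\big)\le L\|x_0\|\av\|y\|.
\]
Put $t=1-\re z$ and $B=\av\frac1{\varphi t}=\frac1{\varphi\sqrt{1-\rho^2}}$. By \eqref{eq:freq}, $\av(1/\Phi)\le B$ and $\av(|G|^2/\Phi)\le B/(\mu L)$. Two applications of the Cauchy--Schwarz inequality give
\[
Q\le L^2B\|x_0\|^2,\qquad \av\|Gy\|\le\sqrt{QB/(\mu L)}\le\sqrt\kappa\,B\|x_0\|.
\]

Next we show $|U|\le2/(\varphi t)$. This is clear if $|1+\mu G|\ge1/2$, because $|z-1|\ge t$. Otherwise $\mu|G|\ge1/2$, so $|1+LG|\le2(1+\mu L|G|^2)$, and \eqref{eq:freq} yields $\varphi t\le2|z-1|\,|1+\mu G|$. We conclude that
\[
\rho^{-K}\|x_K\|\le\av\|\hat x\|\le(2+\sqrt\kappa)B\|x_0\|\le2\sqrt\kappa\,B\|x_0\|.
\]
Since $K$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:reserve}}

Let $\sigma_0$ attain the maximum defining $\widehat R$, and mark values at $\sigma_0$ by a superscript $0$. Then $T^0\ge R/\mu$ and $T^0\ge RS^0$.

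\emph{Case 1: $T\ge\sigma S$.} Here $J\ge E_-\ge T/2$. By (F2), $T\ge R/\mu$ if $\sigma\le\sigma_0$, and $T\ge RS$ if $\sigma\ge\sigma_0$. In both situations $RS\le(1+\mu S)T$. Also $\delta_1S\le T$.

\emph{Case 2: $\sigma\ge1/16$.} Here $S\le4a/\sigma\lesssim\sigma/L\le J$, and $R,\delta_1\le1$.

\emph{Case 3: $T<\sigma S$ and $\sigma<1/16$.} By \eqref{eq:S2}, $S\le2S_2$. Hence $\delta_1S\le4\sigma E'\le4J$, which is the second claim. If $T^0\le2T$, then $RS\le2\mu TS\le2\sigma\mu S^2\le2J$. So assume $T^0>2T$. Then $\sigma>\sigma_0$, and
\[
\frac{T^0S}4\le(T^0-T)S_2\le\sigma\sum_{i,j}a_ia_j\,\frac{\delta_i\,\sigma}{q_i\,q_i^0\,q_j^2}.
\]
If $\delta_j\le\delta_i$, then $1/(q_i^0q_j)\le1/(q_iq_j^0)$ by (F2). Together with $\sigma\le4q_j$, this bounds the fraction by $4\delta_i/(q_i^2q_j^0)$. If $\delta_j>\delta_i$, then $\sigma\le4q_i$ bounds it by $4\delta_j/(q_j^2q_i^0)$. Summing over all pairs,
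\[
\frac{T^0S}4\le8\sigma S^0\sum_i\frac{a_i\delta_i}{q_i^2}\le16\,\sigma S^0E'.
\]
Since $T^0\ge RS^0$, we obtain $RS\le64\sigma E'\le64J$. \qed

\subsection{Proof of Lemma~\ref{lem:inside}}

Put $s=z-1$, $t=-\re s=(\sigma+\eta)/2$ and $D=1+\mu L|G(z)|^2$. We have $\tilde q_i:=|z-\beta_i|^2=q_i-\delta_i\eta$. Let $\tilde S,\tilde T$ be defined as $S,T$, with $\tilde q_i$ in place of $q_i$. Then $W(z)=\tilde S\bar s+\tilde T$. Since $2\mu|G|\le\kappa^{-1/2}D$, identity \eqref{eq:Phi} gives
\begin{equation}\label{eq:Philow}
\Phi\ge(1-\kappa^{-1/2})\,tD+\ell A=(1-\kappa^{-1/2})\big[tD+(1+\kappa^{-1/2})LA\big],
\end{equation}
where $1-\kappa^{-1/2}\ge1/2$.

\emph{Case (i).} From $-\bar s=2t+s$ we get $A=2t\re G+\re(sG)$, and
\[
\re(sG)=\re(zW)=(\tilde S-\tilde T)t+\tilde T-\eta\tilde S\ge\tilde T-\eta\tilde S.
\]
We claim that $\re(sG)\ge-8t|G|$. This is clear if $\tilde T\ge\eta\tilde S$. It is also clear if $|s|\le2\eta$, because $\eta\le2t$. Otherwise $|W|\ge|s|\tilde S/2$, so $|G|\ge\tilde S/4$ and $\eta\tilde S\le8t|G|$, which proves the claim. Thus $\ell A\ge-10Lt|G|\ge-tD/4$ when $\mu|G|\ge40$. By \eqref{eq:Philow}, $\Phi\ge tD/4$.

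\emph{Case (ii).} Put $\epsilon=\eta/\sqrt\sigma\le\tau\le1/4$. By (F1), $\delta_i\eta\le2\epsilon q_i$. Hence $q_i/2\le\tilde q_i\le q_i$, and $\tilde S/S$ and $\tilde T/T$ are $1+\cO(\epsilon)$. Using $T\le S\le2N$, $T/\sqrt\sigma\le N$ and $\eta\le2\epsilon$, we find
\begin{equation}\label{eq:modulus}
|G(z)|^2=(1-\eta)\Big(\tilde S^2-\tilde S\tilde T+\frac{\tilde T^2}\sigma-\epsilon\,\frac{\tilde S\tilde T}{\sqrt\sigma}\Big)=(1+\cO(\epsilon))N^2.
\end{equation}
For small $\tau$ this proves the last assertion of the lemma.

Next, $-\bar sG=-\sum_i\frac{a_i}{\tilde q_i}\big(\bar s^2/\sigma+\bar s\big)(\bar s+\delta_i)$. Since $\re\bar s^2=2t^2-\sigma$ and $\re\bar s^3=3t\sigma-4t^3$,
\[
A=\sum_i\frac{a_i}{\tilde q_i}\Big[\delta_i\Big(1-\frac{t\eta}\sigma\Big)-t-\eta+\frac{2t^2\eta}\sigma\Big]
\ge\sum_i\frac{a_i}{\tilde q_i}\Big[\delta_i-\frac\sigma2-2\eta-\frac{\epsilon^2\delta_i}2\Big].
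\]
Moreover, $(\delta_i-\sigma/2)(1/\tilde q_i-1/q_i)\ge-\sigma\eta/q_i^2\ge-4\eta/q_i$. Using $T=\sigma S/2-E$ and $\eta S\le\tau J$, we obtain
\begin{equation}\label{eq:A}
A\ge-E-8\eta S-\epsilon^2T\ge-E-9\eta S-\epsilon^2E_-\ge-E-10\tau J.
\end{equation}

Put $B=\sigma(1+\mu LN^2)/(2L)$. Then $E\le\Theta B$ and $\sigma(\mu S^2+1/L)\le8B$. Let $h=\nu/2$ and require $10\tau\le h/8$.

If $\sigma\le2$, we use the definition of $\Theta$ at the larger value $(1+h)\sigma$. On $[\sigma,(1+h)\sigma]$ the derivative of $E$ is at least $E'(\sigma)/4$, and $N$ is nonincreasing. Hence
\[
E(\sigma)+\tfrac h4\,\sigma E'(\sigma)\le E((1+h)\sigma)\le(1+h)\Theta B.
\]
It follows that $E+10\tau(E_-+\sigma E')\le(1+h)\Theta B$. For $E\ge0$ this is immediate. For $E<0$ the left side equals $(1-10\tau)\big(E+\frac{10\tau}{1-10\tau}\sigma E'\big)$, and $\frac{10\tau}{1-10\tau}\le\frac h4$.

If $\sigma>2$, then $E+10\tau E_-\le\Theta B$ and $\sigma E'\le\sigma a/2\le4B$.

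In both situations \eqref{eq:A} gives $-A\le((1+h)\Theta+120\tau)B$. By \eqref{eq:modulus}, $LB\le(1+\cO(\tau))\,tD$. Together with \eqref{eq:stable} and $(1+h)(1-\nu)\le1-\nu/2$, this yields
\[
-(1+\kappa^{-1/2})LA\le\big(1-\nu/2+\cO(\tau)\big)\,tD.
\]
If $\tau$ is a small enough multiple of $\nu$, then \eqref{eq:Philow} gives $\Phi\ge\nu\,tD/8$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.} We first show that, for $s=z-1$,
\begin{equation}\label{eq:gain}
\mu|G(z)|\ge\frac{R}{8|s|}\qquad\text{whenever }0<|s|\le R/20.
\end{equation}
At the maximizer defining $\widehat R$ we have $\mu T=\widehat R+\widehat R\mu S$. The indices with $\delta_i\le|s|$ contribute at most $\widehat R\mu S$ to $\mu T$. Hence $\mu\sum_{\delta_i>|s|}a_i/\delta_i\ge\widehat R$, and so
\[
Z:=\sum_i\frac{a_i}{|s|+\delta_i}\ge\frac R{2\mu}.
\]
Since $|z|\ge1/2$, it suffices to prove $|W(z)|\ge Z/2$. This is clear for $m=1$. If $|s|\le\delta_1/2$, it follows from $\re\frac1{s+\delta_i}\ge\frac1{|s|+\delta_i}$. Otherwise \eqref{eq:R} gives $a_1/F_2\ge R-\delta_1\ge18|s|$, so $X:=a_1/(|s|+\delta_1)\ge6F_2$. Because $|s|\le\delta_2/2$, the terms of $W$ with $i\ge2$ have total modulus at most $2F_2$. Thus $|W|\ge X-2F_2\ge(X+F_2)/2\ge Z/2$, which proves \eqref{eq:gain}.

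Let $\rho=1-cR$ with $c\le1/2$. Take any $z$ with $\rho\le|z|<1$ that is not a pole, so that $\eta\le2cR$. If $\mu|G(z)|\ge40$, case (i) of Lemma~\ref{lem:inside} applies. Otherwise \eqref{eq:gain} gives $\sqrt\sigma\ge R/320$, and so $\eta\le\tau\sqrt\sigma$ for small $c$. Then $\mu S(\sigma)\le4\mu|G(z)|\le160$, and Lemma~\ref{lem:reserve} gives $\eta S\lesssim cJ$. Hence case (ii) applies when $c$ is a small enough multiple of $\tau$.

So \eqref{eq:freq} holds with $\varphi=\nu/8$ throughout the annulus $\rho\le|z|<1$. Since $\Phi$ vanishes at zeros of $1+\mu G$, the annulus contains no such zero. By (F4) there is none in $|z|\ge1$ either. Lemma~\ref{lem:multiplier} now gives \eqref{eq:main}, and hence $r\ge cR$. Lemma~\ref{lem:parabola} gives the reverse bound.

\emph{Part 2.} Let $Y=1/G=s/(zW)$. For $|s|\le\delta_1/2$ we have $\re W\ge2F/3$ and $|z|\ge1/2$. So $Y$ is analytic there, with $|FY|\le3|s|$, $Y(1)=0$ and $FY'(1)=1$. Cauchy's estimate gives $|FY''|\lesssim1/\delta_1$ for $|s|\le\delta_1/4$. Let $\Omega=\{|s|\le c_1\delta_1\}$, where $c_1$ is a small absolute constant. Since $Y$ is real on the real axis,
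\[
\re(FY')\ge1/2,\qquad|\im(FY')|\lesssim|\im z|/\delta_1\qquad\text{on }\Omega.
\]
If $2c\le c_1$, the equation $Y=-\mu$ therefore has a real solution $z_0\in\Omega$ with $0<1-z_0\le2\mu F$. Integrating along segments from $z_0$, we can write $F(Y+\mu)=(z-z_0)\psi(z)$ on $\Omega$, where $\re\psi\ge1/2$ and $|\im\psi|\lesssim|\im z|/\delta_1$.

Let $z_0<\rho<1$, and let $z=\xi+\mathrm i\upsilon$ satisfy $|z|=\rho$. Suppose first that $z\in\Omega$. Then $\xi-z_0\ge\xi-\rho=-\upsilon^2/(\rho+\xi)$, so
\[
\re[(1-z)(z-z_0)]=t(\xi-z_0)+\upsilon^2\ge\upsilon^2/2,\qquad|\im[(1-z)(z-z_0)]|\le3c_1\delta_1|\upsilon|.
\]
Hence $F\re[(1-z)(Y+\mu)]\ge(1/4-\cO(c_1))\upsilon^2\ge0$ for small $c_1$. By \eqref{eq:Phi},
\[
\Phi=t|1+\mu G|^2+\ell|G|^2\re[(1-z)(Y+\mu)]>0,
\]
where the first term is positive because $z\ne z_0$ and $\psi\ne0$.

Suppose now that $z\notin\Omega$. Then $\sqrt\sigma>c_1\delta_1$ and $\eta\le4\mu F\le4c\delta_1$. Also $\delta_1S\lesssim J$ by Lemma~\ref{lem:reserve}. So for small $c$ case (ii) of Lemma~\ref{lem:inside} applies, and again $\Phi>0$.

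The annulus $z_0<|z|<1$ contains no pole of $G$, and we have shown that $\Phi>0$ on it. As before, $1+\mu G$ has no zero in $|z|>z_0$. By compactness, \eqref{eq:freq} holds on each circle of the annulus with some $\varphi\in(0,1]$. Lemma~\ref{lem:multiplier} gives $1-r\le z_0$. Since $z_0$ is a zero of $1+\mu G$ of largest modulus, $1-r_\mu=z_0$. As $r\le r_\mu$, the two rates are equal. \qed

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

Replacing $(\mu,L)$ by $(\mu/4,4L)$ multiplies $\Theta$ by $4$. If the first alternative fails, then $4aL<4$, and $4\Theta<2$ by Theorem~\ref{thm:cycle}. So Theorem~\ref{thm:main} applies with $\nu=1/4$. \qed

\section{Missing Proofs from Section~\ref{sec:examples}}

We have $E=\sum_ia_i\,e(\sigma,\delta_i)$, where
\[
e(\sigma,\delta)=\frac{\sigma/2-\delta}{\delta^2+(1-\delta)\sigma}.
\]
The function $e$ increases in $\sigma$, from $-1/\delta$ to at most $1$. For $\sigma<2$ it is at most $1/(2-\sigma)$: either $\sigma\le2\delta$ and $e\le0$, or $1-\delta>1-\sigma/2$. With a common stepsize, $a=\gamma$. We use two tests, in which $\sigma_*\in(0,4]$.

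\medskip\noindent\textbf{(T1)} \emph{If $E(\sigma_*)\le0$ and $aL\le\sigma_*/4$, then $\Theta\le1/2$, and so $r\asymp R$.} Indeed, $\theta\le0$ on $(0,\sigma_*]$, and $\theta\le2aL/\sigma_*$ elsewhere by (F2).

\medskip\noindent\textbf{(T2)} \emph{If $\kappa\ge64$, $r>0$ and $T(\sigma_*)\le\sigma_*S(\sigma_*)/4$, then $LS(\sigma_*)<8$.} Indeed, by (F2) the inequality $T\le\sigma S/4$ persists on $[\sigma_*,4]$. There $\theta\ge LS/(2+2\mu LS^2)$. A point with $LS=8$ would give $\Theta\ge2$, contradicting Theorem~\ref{thm:cycle}. Since $LS(4)\le aL<4$, the claim follows by continuity.

\subsection{Proof of Corollary~\ref{cor:two}}

Assume $r>0$. Since $T\le\delta S$, test (T2) applies with $\sigma_*=4\delta$. There $S\ge a/(5\delta)$, so $aL<40\delta$. Now \eqref{eq:limit} follows from Lemma~\ref{lem:parabola}, the bounds \eqref{eq:Rbounds}, and $F\le a/\delta_1$.

For the converse take $\sigma_*=\delta/4$. Then $e(\sigma_*,\delta)\le-7/8$ and $e(\sigma_*,\delta_1)\le4/7$, so (T1) applies. Since $a_1/F_2=\delta$, we have $R=\min\{\widehat R,\delta\}$. At $\sigma=\delta^2$ we have $T\ge\gamma/(4\delta)$ and $S\le4\gamma/\delta^2$, so $\widehat R\gtrsim\min\{1/\kappa,\delta\}$ for every $\beta_1$. Finally, $\mu F\ge\delta/(32\kappa\delta_1)$. For the stated choice of $\delta_1$ this gives $\mu F\gtrsim\delta_1$, and \eqref{eq:Rbounds} yields $R\gtrsim\delta_1$. The matching upper bound is \eqref{eq:limit}. \qed

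\subsection{Proof of Corollary~\ref{cor:ladder}}

Let $\sigma_*=(40m)^{-2}$. If $\sqrt{\sigma_*}<\delta_1$, all terms of $E(\sigma_*)$ are negative. Otherwise some $\delta_i$ lies in $[\sqrt{\sigma_*},10\sqrt{\sigma_*})$. Then $e(\sigma_*,\delta_i)\le-1/(4\delta_i)\le-m$, while every other value $e(\sigma_*,\delta_j)$ is at most $1$. In both cases $E(\sigma_*)\le0$, so (T1) gives $r\asymp R$ for $\gamma\le1/(6400m^2L)$. By \eqref{eq:R} and \eqref{eq:Rbounds}, for every $\gamma<4/L$,
\[
\tfrac12\min\{\mu F,\delta_1\}\le R\le\min\{\mu F,10\delta_1\},\qquad \delta_1=10^{1-m},\qquad F\asymp\frac{\gamma\,10^m}m.
\]

Now suppose $r>0$. For $m<40$, the bound $\gamma L<4$ already gives $\gamma L\lesssim m^{-2}$. For $m\ge40$ take $\sigma_*=(80/m)^2$. Summing $\delta_i/q_i\le\min\{1/\delta_i,4\delta_i/\sigma_*\}$ as two geometric series gives $T(\sigma_*)\le5\gamma/(m\sqrt{\sigma_*})=\gamma/16$. At least $m/2$ indices satisfy $\delta_i^2\le\sigma_*$, so $S(\sigma_*)\ge\gamma/(4\sigma_*)$. By (T2), $\gamma L<32\sigma_*\lesssim m^{-2}$. Together with Lemma~\ref{lem:parabola}, this proves the statements for fixed $m$.

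It remains to maximize $\min\{10^m/(m^3\kappa),10^{-m}\}$ over $m$. For $m\le\frac14\log_{10}\kappa$ it is at most $\kappa^{-3/4}$. For larger $m$ it is at most the geometric mean $(m^3\kappa)^{-1/2}\lesssim(\kappa\log^3\kappa)^{-1/2}$. This order is attained at $m=\lceil\frac12\log_{10}(\kappa\log^3\kappa)\rceil$. \qed

\subsection{Proof of Corollary~\ref{cor:transition}}

In this proof $m$ counts the momenta before merging, and constants may depend on $m$ and the $b_i$. Put $\Lambda=\sum_{i\le p}1/(1-b_i)$ and $\delta=1-\beta$. Then
\[
\frac m\gamma E(\sigma)=\sum_{i\le p}e(\sigma,1-b_i)+(m-p)\,e(\sigma,\delta),
\]
and the first sum lies between $-\Lambda$ and $-\Lambda+\cO(\sigma)$.

Let $m-p\le2\Lambda$. For $\sigma\le1$ we have $e(\sigma,\delta)\le(1+\sigma)/2$, so $E\lesssim\gamma\sigma$. For $\sigma\ge1$ we have $E\le\gamma\le\gamma\sigma$. Hence $\Theta\lesssim\gamma L$ for all $\beta$. Take $\gamma L$ equal to a small constant and $\delta=\kappa^{-1/2}$. Theorem~\ref{thm:main} and \eqref{eq:Rbounds} give $r\gtrsim\kappa^{-1/2}$. The reverse bound is \eqref{eq:limit}.

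Let $m-p>2\Lambda$. Choose $M$ so large that $(m-p)\frac{1/2-1/M}{1+1/M}>\Lambda$. For $\sigma\in[M\delta,4]$ we have $e(\sigma,\delta)\ge\frac{1/2-1/M}{1+1/M}$. Hence $E\ge c'\gamma$ for a constant $c'>0$, and $N\le S\le4\gamma/\sigma$ by (F1). With $y=\gamma L/\sigma$ this gives
\[
\theta(\sigma)\ge\frac{2c'y}{1+16y^2/\kappa}.
\]
Put $y_0=\max\{1,2/c'\}$ and let $\kappa\ge16y_0^2$. Then the right side is at least $2$ at $y=y_0$. If $r>0$, Theorem~\ref{thm:cycle} shows that the point $\sigma=\gamma L/y_0<4$ lies outside $[M\delta,4]$. So $\gamma L<My_0\delta$. Therefore $F\le\gamma(1/\delta+\Lambda)\lesssim1/L$, and $r\lesssim\mu F\lesssim1/\kappa$. This order is attained with $\beta=b_1$ and $\gamma=\delta_1/(2L)$, by (T1) with $\sigma_*=2\delta_1$ and \eqref{eq:Rbounds}. \qed

\end{document}
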